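\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}

\title{On the thickness of rectangle covers and its role in Arthur--Merlin communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Romashchenko and Zimand~\cite{RZ} bounded the cost of a two-party protocol for $f$ from below by $C(f\mid x)+C(f\mid y)-\log\rho$, up to logarithmic terms, where the thickness $\rho$ is the largest number of rectangles through one input. We ask whether the term $\log\rho$ can be removed for Arthur--Merlin (AM) protocols that are sound against a cheating prover.

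For independent inputs it can, if the two complexities are replaced by min-entropies that survive restriction to large rectangles. In particular, suppose that $f$ has $k$-bit values and that no value fills more than a $2^{1-k}$ fraction of any rectangle of density at least $2^{-C_0k^3}$, where $C_0$ is an absolute constant. Then every AM protocol for $f$, of any thickness, costs at least $2k-12$.

For sums the term cannot be removed, and with many parties it accounts for an almost quadratic gap. Adding $\ell$ inputs of $n$ bits with thickness $\rho$ costs at least $\ell(n-1)-(\ell-1)\log\rho$. Yet their XOR has an AM protocol of cost $O((n+\ell)\log\min(n,\ell))$, which is optimal up to the logarithm. For addition modulo $2^n$ the optimal cost is $\Theta_\epsilon(n)$ when $\ell\le n^{1-\epsilon}$. When $\ell=n^{o(1)}$, our lower bound for this addition is asymptotically attained at thickness $2^{\theta n}$, for every fixed $0<\theta<1$.
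\end{abstract}

\section{Introduction}

Suppose that Alice and Bob hold random $n$-bit strings, and that an untrusted prover, Merlin, tells them for every position whether their bits are $00$, $11$, or different. They can verify claims of the first two kinds by looking at their own inputs. Claims of the third kind cannot be verified in this way. However, random strings agree in about $n/2$ positions, so once about $n/2$ agreements have been verified there is little room left for lying. It is only on the rare pairs with many more agreements that Merlin has a very wide choice of lies.

The inputs on which a given message of Merlin is accepted form a combinatorial rectangle. In our example, the rectangles pile up on a small set of inputs, on which the protocol is allowed to fail. This is the special power of \emph{Arthur--Merlin} (AM) protocols, in which public coins are tossed first, Merlin sees the coins and all the inputs, and the parties then check his message. The height of the pile, that is, the largest number of rectangles through one input, is the \emph{thickness} $\rho$ of the protocol.

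Romashchenko and Zimand~\cite{RZ} proved that the message $t$ of a protocol computing $f=f(x,y)$ satisfies
\begin{equation}
\label{e:rz}
C(t)\ \ge\ C(f\mid x)+C(f\mid y)-\log\rho-O(\log n),
\end{equation}
where $C$ is Kolmogorov complexity conditioned on the protocol. For thin protocols this can double the bound that comes from the length of the output. Their application is the following.

\begin{theorem}[\cite{RZ}]
\label{t:rz}
An AM protocol of thickness $\rho$ for the XOR of two $n$-bit strings costs at least $2n-\log\rho-O(1)$.
\end{theorem}

They also gave an $\ell$-party version of~\eqref{e:rz}. For the sum of $\ell$ inputs it yields about $n+(n-\log\rho)/(\ell-1)$. Restrictions on the overlap of rectangles also underlie the lower bounds for Boolean functions in subclasses of AM, due to Klauck~\cite{Kla}, G\"o\"os, Pitassi and Watson~\cite{GPW}, and Gavinsky~\cite{Gav}. This raises two questions. When does the doubling hold with no restriction on thickness? And when it does not, how much can thickness save?

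\medskip
\textbf{Our contributions.} The first result is a version of~\eqref{e:rz} without $\rho$. It uses a quantity $H_p(f\mid x)$ (Definition~\ref{d:H}), which is the min-entropy of $f$ given $x$ against a predictor who may first pass to a rectangle of measure $2^{-s}$, at a charge of $s/p$ bits.

\begin{theorem}[Main inequality; see Theorem~\ref{t:main} for the general form]
\label{t:intro1}
If $f$ has a two-party AM protocol of cost $c$, then for every product distribution of the inputs and every $p\ge10^7(c+2)^2$,
\[
c\ \ge\ H_p(f\mid x)+H_p(f\mid y)-6 .
\]
\end{theorem}

In Section~\ref{s:two} we deduce the bound $2k-12$ for every function with $k$-bit values in which no value has density above $2^{1-k}$ in a rectangle of measure at least $2^{-C_0k^3}$. An explicit example is the field norm of the XOR of two strings of $\Theta(k^3)$ bits. The proof builds on the moment method of Kelley and Meka~\cite{KM}, as developed for matrices in~\cite{KLM,KL}. Section~\ref{s:compare} compares it with these works and with recent work on the inner product.

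The second result concerns sums. It raises the coefficient $1/(\ell-1)$ in the multi-party bound of~\cite{RZ} to $\ell-1$, shows that this is the right coefficient, and shows that the cost collapses for thick protocols.

\begin{theorem}
\label{t:intro2}
Let $\ell,n\ge2$ and let $G$ be an abelian group of order $2^n$. Each of $\ell$ parties holds an element of $G$, and all of them want the sum.
\begin{enumerate}
\item Every AM protocol costs at least $\max(n,\ell/2)-1$. If its thickness is $\rho$, it costs at least $\ell(n-1)-(\ell-1)\log\rho$.
\item There is an AM protocol of cost $O((n+\ell)\log\min(n,\ell))$.
\item Let $G=\Z_{2^n}$. The least cost is $\Theta_\epsilon(n)$ if $\ell\le n^{1-\epsilon}$ for a fixed $\epsilon>0$, and $(1+o(1))n$ if $\ell=n^{o(1)}$.
\item Let $G=\Z_{2^n}$ and $\ell=n^{o(1)}$, and fix $0<\theta<1$. The least cost with thickness at most $2^{\theta n}$ is $(1+o(1))(\ell-(\ell-1)\theta)n$.
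\end{enumerate}
\end{theorem}

For instance, the XOR of $n$ strings of length $n$ costs $\Omega(n^2)$ with thickness $2^{n/2}$, and $O(n\log n)$ with unrestricted thickness. This is also an almost complete failure of the direct sum property for multi-party AM protocols: one parity of $n$ bits costs $\Omega(n)$, and $n$ independent parities cost only $O(\log n)$ times more. Part~3 with $\ell=2$ shows that Theorem~\ref{t:intro1} would be false with ordinary conditional entropies.

For randomized protocols, the bound $\Omega(\ell n)$ for XOR is due to Phillips, Verbin and Zhang~\cite{PVZ}. Our protocols start from the convexity argument of Behrend~\cite{Beh}, in the form used by Alon, Moitra and Sudakov~\cite{AMS} to decompose nearly complete graphs into large induced matchings (see also~\cite{AS}). The two-party case of part~3 is essentially their construction. The idea of catching a prover's omissions through a predictable statistic of randomized instances appears in Feigenbaum and Fortnow~\cite{FF}. These arguments rely on concentration, which is too weak for our purpose beyond about $\sqrt n$ parties. The new step is to let Merlin choose an \emph{extreme} one among exponentially many random encodings of the input. We prove part~1 in Section~\ref{s:multi} and the other parts in Section~\ref{s:thick}.

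We do not know whether the logarithm in part~2 is necessary for XOR, or whether the factor $2$ in the bound $2k-12$ can be increased.

\section{Prerequisites, notation, and a moment lemma}

All sets of inputs and outputs are finite, and logarithms are in base $2$. For a function $u$ on a probability space, $\|u\|_r=(\E|u|^r)^{1/r}$. The letter $p$ denotes a number at least $2$, and $r=p/(p-1)$ is its conjugate exponent.

\subsection{Protocols}

Let $f:X_1\times\dots\times X_\ell\to Z$, where party $i$ holds $x_i\in X_i$. We call an input tuple a \emph{cell}, and a product $A_1\times\dots\times A_\ell$ with $A_i\subseteq X_i$ a \emph{rectangle}.

\begin{definition}
\label{d:protocol}\hfill
\begin{enumerate}
\item A nondeterministic protocol is a list of rectangles $R_1,\dots,R_T$, together with an output function $g_i(x_i,t)$ for each party. Its cost is $\log T$. Its thickness is the maximum, over all cells, of the number of indices $t$ such that $R_t$ contains the cell.
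\item A cell is \emph{good} if it lies in some $R_t$, and for every such $t$ all the outputs $g_i(x_i,t)$ equal the value of $f$ at the cell.
\item An AM protocol for $f$ is a random nondeterministic protocol in which each cell is good with probability at least $2/3$. Its cost and thickness are the maxima over the randomness.
\end{enumerate}
\end{definition}

Thus $R_t$ is the set of inputs on which Merlin's message $t$ is accepted. Any conversation among the parties can be made part of $t$. By averaging, for every distribution of the inputs, the randomness of an AM protocol can be fixed so that the good cells have measure at least $2/3$.

\begin{remark}
Item~2 includes the usual soundness requirement: no accepted message leads to a wrong output. Cheating provers are discussed in~\cite{RZ}, but the formal definition there constrains only the message of an honest Merlin. Once thickness is unrestricted, soundness has to be required, since otherwise Merlin could just announce the value of $f$.
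\end{remark}

\subsection{Min-entropy on rectangles}

\begin{definition}
\label{d:H}
Let $f:X\times Y\to Z$ and let $\mu=\mu_X\times\mu_Y$ be a product distribution. Define $H_p(f\mid x)$ by
\[
2^{-H_p(f\mid x)}=\max\ \E_\mu\big[u(x)\,v(y)\,\one[f(x,y)=\psi(x)]\big],
\]
where the maximum is over all $\psi:X\to Z$ and all $u,v\ge0$ with $\|u\|_r=\|v\|_r=1$. The definition of $H_p(f\mid y)$ is symmetric.
\end{definition}

The choice $u=v=1$ gives the usual conditional min-entropy. If $u$ and $v$ are the normalized indicators of the sides of a rectangle $R$, the expectation is $\mu(R)^{1/p}\Pr[f=\psi(x)\mid R]$.

\subsection{The moment lemma}

We say that a pair of random variables $(x,t)$ is \emph{$p$-contractive} if
\begin{equation}
\label{e:hyp}
\E[\phi(x)h(t)]\le\|\phi\|_r\|h\|_2\qquad\text{for all }\phi,h\ge0 .
\end{equation}
This is hypercontractivity in the sense of Ahlswede and G\'acs~\cite{AG}. Taking $h=\E[\phi\mid t]$ gives $\|\E[\phi\mid t]\|_2\le\|\phi\|_r$.

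The next lemma is a variant of the theorem that a product of spread matrices is nearly constant~\cite[Theorem~2.8]{KLM}. Its three steps correspond to sifting, spectral positivity and decoupling in~\cite{KM,KLM}.

\begin{lemma}
\label{l:moment}
Let $P$ be a distribution of $(x,y,t)$ in which $(x,t)$ and $(y,t)$ are $p$-contractive and each possible value of $t$ has probability at least $1/K$. On the supports of the marginals, put
\[
a(x,t)=\frac{P(x,t)}{P(x)P(t)},\qquad b(y,t)=\frac{P(y,t)}{P(y)P(t)} .
\]
For a function $\chi(x,t)$ with values in $[0,1]$, let
\[
W(x,y)=\sum_tP(t)\,\chi(x,t)\,a(x,t)\,\big(b(y,t)-1\big).
\]
Suppose that $j$ is a positive even integer and $p\ge400^2j\log K$. If $x$ and $y$ are drawn independently from their marginals, then $\Pr[\,|W|\ge1/5\,]\le2^{-j}$.
\end{lemma}

\begin{proof}
In this proof $x,y,t_1,t_2,\dots$ are independent, each with its marginal distribution. The functions $a$ and $b$ take values in $[0,K]$ and have mean $1$ in each argument. Put
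\[
\alpha_s(t_1,\dots,t_s)=\E_x\prod_{i\le s}a(x,t_i),\qquad
\beta_s(t_1,\dots,t_s)=\E_y\prod_{i\le s}b(y,t_i).
\]
We first show that
\begin{equation}
\label{e:growth}
\|\alpha_s\|_2^2\le K^{s^2/p}\quad\text{and}\quad\|\beta_s\|_2^2\le K^{s^2/p}.
\end{equation}
Fix $t_1,\dots,t_s$ and let $\phi(x)=\prod_{i\le s}a(x,t_i)$, so that $0\le\phi\le K^s$ and $\E\phi=\alpha_s$. By contractivity,
\[
\E_{t_{s+1}}\alpha_{s+1}^2\le\|\phi\|_r^2\le\big(K^{s(r-1)}\alpha_s\big)^{2/r}=K^{2s/p}\alpha_s^{2/r}.
\]
Now average over $t_1,\dots,t_s$. Since $\E\alpha_s^2\ge(\E\alpha_s)^2=1$, we have $\E\alpha_s^{2/r}\le(\E\alpha_s^2)^{1/r}\le\E\alpha_s^2$. Hence $\|\alpha_{s+1}\|_2^2\le K^{2s/p}\|\alpha_s\|_2^2$, and induction from $\alpha_0=1$ gives~\eqref{e:growth}. The argument for $\beta_s$ is the same.

Next let $\gamma_s=\E_y\prod_{i\le s}(b(y,t_i)-1)$, which has mean zero in each argument, and let $J=400j$. Expanding the product gives
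\[
\beta_J=\sum_{I\subseteq\{1,\dots,J\}}\gamma_{|I|}\big((t_i)_{i\in I}\big),
\]
and the summands are pairwise orthogonal. Therefore
\[
400^j\|\gamma_j\|_2^2\le\binom Jj\|\gamma_j\|_2^2\le\|\beta_J\|_2^2\le K^{J^2/p}.
\]

Finally, $0\le\E_x\prod_{i\le j}\chi(x,t_i)a(x,t_i)\le\alpha_j$, so by Cauchy--Schwarz
\[
\E W^j=\E_{t_1,\dots,t_j}\Big[\gamma_j\cdot\E_x\prod_{i\le j}\chi(x,t_i)a(x,t_i)\Big]
\le\|\gamma_j\|_2\|\alpha_j\|_2\le20^{-j}K^{J^2/p}\le10^{-j}.
\]
Since $j$ is even, Markov's inequality completes the proof.
\end{proof}

\section{The main inequality}
\label{s:main}

\begin{theorem}
\label{t:main}
Consider a two-party nondeterministic protocol with $T$ rectangles, whose good cells for $f$ have measure $\sigma>0$ under a product distribution $\mu$. If $p\ge10^7\log^2(2T/\sigma)$, then
\[
\log T\ \ge\ 2H_p(f\mid x)-2\log(1/\sigma)-4 .
\]
The same holds with $H_p(f\mid y)$.
\end{theorem}

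Theorem~\ref{t:intro1} follows by fixing the randomness so that $\sigma\ge2/3$ and averaging the two inequalities.

\begin{remark}
The proof of~\eqref{e:rz} in~\cite{RZ} pairs an independently chosen row and column of a rectangle, and pays for the number of rectangles through the resulting cell. That cell need not be good, so soundness says nothing about it. We argue in the opposite direction. After a suitable reweighting, we show that unless Alice can predict $f$, some \emph{good} cell lies in two rectangles with different outputs.
\end{remark}

\begin{proof}
Discard the rows and columns of measure zero. Let $S$ be the set of good cells and let $g$ be Alice's output function. For each $(x,y)\in S$, choose an index $t(x,y)$ of a rectangle containing it. Define the trilinear form
\[
\Lambda(u,v,w)=\sum_{(x,y)\in S}\mu(x,y)\,u(x)\,v(y)\,w(t(x,y)).
\]
Maximize it over $u,v,w\ge0$ with $\|u\|_r=\|v\|_r=1$ (norms under $\mu$) and $\sum_tw(t)^2=1$. Let $\lambda$ be the maximum, and fix $u,v,w$ attaining it. Constant functions show that
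\begin{equation}
\label{e:lambda}
\lambda\ge\sigma/\sqrt T .
\end{equation}
Let $P$ be the distribution of $(x,y,t)$ in which $(x,y)\in S$ has probability $\mu(x,y)u(x)v(y)w(t(x,y))/\lambda$, and $t=t(x,y)$.

\begin{claim}
\label{c:extremal}
Under $P$, the pairs $(x,t)$ and $(y,t)$ are $p$-contractive. Moreover, if $P_X$ and $P_Y$ are the marginals of $x$ and $y$, then for every $E\subseteq X\times Y$,
\begin{equation}
\label{e:transfer}
\lambda P(E)\ \le\ \E_\mu[uv\one_E]\ \le\ \big((P_X\times P_Y)(E)\big)^{1/2}.
\end{equation}
\end{claim}

\begin{proof}[Proof of the claim]
With $v$ and $w$ fixed, $\Lambda(u',v,w)=\E_{\mu_X}[u'F]$ for some $F\ge0$. Maximality gives $\|F\|_p=\lambda$, and the case of equality in H\"older's inequality gives $F=\lambda u^{r-1}$. Thus $P(x)=\mu_X(x)u(x)^r$. In the same way, $P(y)=\mu_Y(y)v(y)^r$ and $P(t)=w(t)^2$. For $\phi,h\ge0$, maximality now gives
\[
\E_P[\phi(x)h(t)]=\frac{\Lambda(u\phi,v,wh)}{\lambda}\le\big(\E_\mu[u^r\phi^r]\big)^{1/r}\Big(\sum_tw(t)^2h(t)^2\Big)^{1/2}.
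\]
The right-hand side is $\|\phi\|_r\|h\|_2$ with the norms taken under $P$. The pair $(y,t)$ is treated symmetrically.

The first inequality in~\eqref{e:transfer} holds because $w\le1$. For the second, note that $\E_\mu[uv\one_E]\le(\E_\mu[u^rv^r\one_E])^{1/r}=((P_X\times P_Y)(E))^{1/r}$ and $r\le2$.
\end{proof}

Let $\psi(x)$ be a most likely value of $f(x,y)$ given $x$ under $P$, chosen arbitrarily when $P(x)=0$.

\begin{claim}
\label{c:predict}
$P[f(x,y)=\psi(x)]\ge1/4$.
\end{claim}

\begin{proof}[Proof of the claim]
Assume the contrary. To apply Lemma~\ref{l:moment}, we first erase the rare messages. Let $K=300T$. If $P(t)<2/K$, put $t^*=\bot$. Otherwise, using a fresh coin, put $t^*=\bot$ with probability $1/K$ and $t^*=t$ with the remaining probability. Every possible value of $t^*$, including $\bot$, has probability at least $1/K$, and
\[
P[t^*=\bot]\le(2T+1)/K\le1/100 .
\]
The pairs $(x,t^*)$ and $(y,t^*)$ are $p$-contractive. Indeed, \eqref{e:hyp} applies to $\E[h(t^*)\mid t]$, whose $2$-norm is at most that of $h$. Define $a$ and $b$ as in Lemma~\ref{l:moment} for the triple $(x,y,t^*)$.

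Call a row $x$ with $P(x)>0$ \emph{undecided} if
\[
P[f=\psi(x)\mid x]\le1/2\quad\text{and}\quad P[t^*=\bot\mid x]\le1/10 .
\]
By Markov's inequality, the undecided rows have probability at least $1-1/2-1/10=2/5$. For such a row, give each $z\in Z$ the weight
\[
\nu_x(z)=P[t^*\ne\bot,\ g(x,t^*)=z\mid x].
\]
The weights sum to at least $9/10$. Each is at most $1/2$, since $g(x,t)=f(x,y)$ on the support of $P$. By adding the values one at a time to the lighter of two sets, we partition $Z$ into sets $Z_1(x)$ and $Z_2(x)$ whose weights differ by at most $1/2$. Both therefore have weight at least $1/5$.

For $i=1,2$, let $\chi_i(x,s)=1$ if $x$ is undecided, $s\ne\bot$ and $g(x,s)\in Z_i(x)$, and let $\chi_i(x,s)=0$ otherwise. Let $W_i$ be the corresponding function in Lemma~\ref{l:moment}.

Let $E$ be the set of cells of positive $P$-probability in undecided rows, so $P(E)\ge2/5$. Take $(x,y)\in E$ and choose $i$ with $f(x,y)\notin Z_i(x)$. If $s\ne\bot$ and $a(x,s)b(y,s)>0$, then $x$ is a row of $R_s$ and $y$ is a column of $R_s$. Since $(x,y)$ is good, this forces $g(x,s)=f(x,y)$, and hence $\chi_i(x,s)=0$. So $\chi_i(x,s)a(x,s)b(y,s)=0$ for all $s$, and
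\[
W_i(x,y)=-\sum_sP[t^*=s]\,\chi_i(x,s)\,a(x,s)=-\nu_x(Z_i(x))\le-1/5 .
\]

Let $j$ be the least even integer with $2^j\ge16T/\sigma^2$. Writing $c=\log(2T/\sigma)\ge1$, we have $j\le6c$ and $\log K\le9c$. Thus $400^2j\log K\le10^7c^2\le p$, and Lemma~\ref{l:moment}, applied to $W_1$ and $W_2$, gives
\[
(P_X\times P_Y)(E)\le2\cdot2^{-j}\le\frac{\sigma^2}{8T}.
\]
But \eqref{e:lambda} and~\eqref{e:transfer} give $(P_X\times P_Y)(E)\ge4\sigma^2/(25T)$, a contradiction.
\end{proof}

Apply the first inequality of~\eqref{e:transfer} to the event $f(x,y)=\psi(x)$. By Claim~\ref{c:predict} and Definition~\ref{d:H}, $\lambda/4\le2^{-H_p(f\mid x)}$. Together with~\eqref{e:lambda}, this proves the theorem.
\end{proof}

\section{Application to two-party Arthur--Merlin protocols}
\label{s:two}

To bound $H_p$ from below, it is enough to know that no value of $f$ is dense in a large rectangle. Let $C_0=2\cdot10^8$. We have not tried to optimize this constant.

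\begin{theorem}
\label{t:2k}
Let $k\ge2$, let $f:X\times Y\to\{0,1\}^k$, and let $\mu$ be a product distribution. Suppose that $\mu(R\cap f^{-1}(z))\le2^{1-k}\mu(R)$ for every value $z$ and every rectangle $R$ with $\mu(R)\ge2^{-C_0k^3}$. Then every AM protocol for $f$ costs at least $2k-12$.
\end{theorem}

\begin{proof}
Put $p=10^8k^2$, $\alpha=2^{1-k}$ and $\delta=2^{-C_0k^3}=2^{-2pk}$. We show that $H_p(f\mid x)\ge k-3$. Let $\psi,u,v$ be as in Definition~\ref{d:H}, and let $E$ be the event $f(x,y)=\psi(x)$. Splitting the rows of an arbitrary rectangle $R$ according to $\psi$, we get
\[
\mu(R\cap E)\le\alpha\mu(R)+2^k\delta .
\]
Let $L=\alpha^{-(p-1)}$, $u'=\min(u,L)$ and $v'=\min(v,L)$. Integrate the last inequality over the rectangles $\{u>s\}\times\{v>s'\}$ with $0\le s,s'\le L$. Since $\E u,\E v\le1$, this gives
\[
\E[u'v'\one_E]\le\alpha+L^22^k\delta\le2\alpha .
\]
Also $\E[u-u']\le L^{1-r}\E u^r=\alpha$, and likewise for $v$. From $uv\le u'v'+(u-u')v+u(v-v')$ we obtain $\E[uv\one_E]\le4\alpha$, as required.

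Now take an AM protocol of cost at most $2k$ and fix its randomness so that $\sigma\ge2/3$. Then $\log(2T/\sigma)\le3k$, so Theorem~\ref{t:main} applies. It gives $\log T\ge2(k-3)-2\log(3/2)-4>2k-12$.
\end{proof}

\begin{remark}
Neither proof uses Bob's output. The bound $2k-12$ therefore holds even if only Alice has to learn $f(x,y)$.
\end{remark}

\begin{example}
Let $k\ge2$ divide $n$, identify $n$-bit strings with $\F_{2^n}$, and let
\[
f(x,y)=(x+y)^{(2^n-1)/(2^k-1)}\in\F_{2^k}
\]
be the norm of the XOR of the inputs. This is a version of the extractor of Chor and Goldreich~\cite{CG}. The norm maps $\F_{2^n}^*$ onto $\F_{2^k}^*$, so composing it with a nontrivial character of $\F_{2^k}^*$ gives a nontrivial multiplicative character $\xi$ of $\F_{2^n}$, with $\xi(0)=0$. The classical Gauss sum estimate says that
\[
\Big|\sum_{x\in A,\,y\in B}\xi(x+y)\Big|\le\sqrt{2^n|A||B|}\qquad\text{for all }A,B\subseteq\F_{2^n}.
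\]
Let $\mu$ be uniform. Expanding the indicator of a value $z\ne0$ in characters, we get
\[
\mu(R\cap f^{-1}(z))\le\frac{\mu(R)}{2^k-1}+2^{-n/2}.
\]
This also holds for $z=0$, since $f^{-1}(0)$ is the diagonal. If $n\ge3C_0k^3$, the hypothesis of Theorem~\ref{t:2k} follows, and every AM protocol for $f$ costs at least $2k-12$.
\end{example}

\subsection{Comparison with earlier techniques}
\label{s:compare}

Consider a function as in Theorem~\ref{t:2k} and a protocol of cost $O(k)$. Only an $O(2^{-k})$ fraction of a large rectangle can be good, so the protocol must have thickness $\Omega(2^k)$. At this thickness, \eqref{e:rz} gives no more than the length of the output.

Another route goes through the number-on-forehead model. Suppose that the output depends only on Merlin's message. Choosing one rectangle for each value and keeping its good cells gives a cylinder intersection inside the graph of $f$, so one can try the general estimates for sparse cylinder intersections of Kelley, Lovett and Meka~\cite{KLM} and of Kelley and Lyu~\cite{KL}. These turn density $2^{-k}$ into relative density $2^{-\Omega(k^{1/3})}$ and $2^{-\Omega(k^{1/2})}$, respectively. Used in this way, they would add a term of order at most $\sqrt k$ to the length of the output.

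Kelley and Lyu already measure spreadness by operator norms. Our proof differs in using the exponent $2$ for Merlin's message, and in replacing the density increment by one exact maximization. The exponent $2$ produces the $\sqrt T$ in~\eqref{e:lambda}, and hence the full factor of two.

A recent preprint~\cite{IP} announces that the Boolean inner product is hard for randomized PP protocols, a model that includes AM. Theorem~\ref{t:2k} also covers inner products over $\F_{2^k}$ in large enough dimension, but we claim nothing new for that function. The point of the theorem is that it needs only a one-sided bound on rectangles, and no algebraic structure.

\section{Lower bounds for multi-party sums}
\label{s:multi}

From now on $f(x_1,\dots,x_\ell)=x_1+\dots+x_\ell$ in an abelian group $G$, and $\ell\ge2$.

\begin{proof}[Proof of Theorem~\ref{t:intro2}, part 1]
Two good cells in the same $R_t$ cannot differ in exactly one coordinate. Indeed, their sums would differ, while every other party would give the same output on both.

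It follows that $R_t=A_1\times\dots\times A_\ell$, if nonempty, has at most $|R_t|/\max_i|A_i|\le|R_t|^{1-1/\ell}$ good cells. Fix the randomness so that at least $2/3$ of all cells are good. Since $\sum_t|R_t|\le\rho2^{\ell n}$, H\"older's inequality gives
\[
\tfrac23\,2^{\ell n}\le\sum_t|R_t|^{1-1/\ell}\le T^{1/\ell}\big(\rho2^{\ell n}\big)^{1-1/\ell}.
\]
Hence $\log T\ge\ell(n-1)-(\ell-1)\log\rho$.

Next fix all inputs except $x_2$, and fix the randomness so that at least $2/3$ of the choices of $x_2$ give good cells. The output $g_1(x_1,t)$ then takes at least $\frac232^n$ values as $t$ varies, so $\log T\ge n-1$.

Finally restrict every input to $\{0,z\}$ for some $z\ne0$, and fix the randomness so that the set $S$ of good cells fills at least $2/3$ of this cube. Rectangles become subcubes. Assign to each $x\in S$ one that contains it, and let $D(x)$ be its dimension. The $D(x)$ neighbors of $x$ in that subcube are outside $S$, so
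\[
\sum_{x\in S}D(x)\le\ell(2^\ell-|S|)\le\ell|S|/2 .
\]
A subcube of dimension $D$ is assigned to at most $2^D$ cells. By convexity, $T\ge\sum_{x\in S}2^{-D(x)}\ge|S|2^{-\ell/2}$, so $\log T\ge\ell/2-1$.
\end{proof}

\section{Thick protocols for multi-party sums}
\label{s:thick}

All the upper bounds in Theorem~\ref{t:intro2} come from the following protocol. Its output depends only on the public coins and on Merlin's message.

\begin{theorem}
\label{t:protocol}
Let $q\ge2$ and $b\ge1$ be integers, let $G=\Z_{q^{d_1}}\times\dots\times\Z_{q^{d_s}}$, and suppose that $d=d_1+\dots+d_s\ge48bq^2$. Put $m=d+\lceil d/\log q\rceil$ and $N=\lceil\ell/b\rceil$. Then the sum of $\ell$ elements of $G$ has an AM protocol of cost at most
\[
Nm\log(2bq)+2\ell\log d+2 .
\]
\end{theorem}

\begin{remark}
The inputs are encoded as random vectors, and Merlin claims that their sum $s$ is a vector $z$. If $\langle z,s\rangle=\|z\|^2$, which takes one number per party to check, then $\|s-z\|^2=\|s\|^2-\|z\|^2$. So Merlin's error is limited by how well $\|s\|^2$ can be predicted, as in~\cite{AMS}. For $\ell$ random sign vectors of length $m$, the fluctuation of $\|s\|^2$ has order $\ell\sqrt m$. This is more than an error-detecting code can absorb when $\ell\gg\sqrt m$. We show that the \emph{maximum} over exponentially many encodings can be predicted to within $O(\ell)$. Moreover, if the parties are split into blocks of size $b$ and the squared norms of the block sums are added, the maximum can be predicted to within $O(b)$, however many blocks there are.
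\end{remark}

\begin{proof}
Here $\|\cdot\|$ is the Euclidean norm. Put
\[
d'=\lceil d/\log q\rceil\le d,\qquad Q=q^{d'}\ge2^d,\qquad\Delta=6bq^2\le d/8 .
\]
Let $\pi:\Z^m\to G$ be the homomorphism that reads the first $d$ coordinates as the base-$q$ digits of the components of an element of $G$. For $h_1,\dots,h_d\in\Z_Q$, define a homomorphism $\kappa:\Z^m\to\Z_Q$ by
\[
\kappa(e)=\sum_{j=1}^dh_je_j+\sum_{j=1}^{d'}q^{j-1}e_{d+j}.
\]
The pair $(\pi,\kappa)$ is a bijection from $\{0,\dots,q-1\}^m$ onto $G\times\Z_Q$, since $\pi$ determines the first $d$ digits and $\kappa$ then determines the others.

\begin{claim}
\label{c:code}
One can choose $h_1,\dots,h_d$ so that $\pi(e)=0$ for every $e\in\Z^m$ with $\|e\|^2<\Delta$ and $\kappa(e)=0$.
\end{claim}

\begin{proof}[Proof of the claim]
An integer vector with $\|e\|^2<\Delta$ has $\sum_j|e_j|<\Delta$. The number of such vectors is therefore at most
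\[
16^\Delta\sum_{e\in\Z^m}16^{-\sum_j|e_j|}=16^\Delta(17/15)^m\le2^{4\Delta+0.37d}.
\]
Choose the $h_j$ uniformly and independently. If $\pi(e)\ne0$, then $e_j\ne0$ for some $j\le d$. With the other coefficients fixed, at most $|e_j|\le2^\Delta$ values of $h_j$ give $\kappa(e)=0$. So the choice fails with probability at most $2^{5\Delta+0.37d-d}<1$.
\end{proof}

Fix such a choice, and partition the parties into $N$ blocks of size at most $b$. A \emph{trial} consists of independent uniform pads $(\omega_i,\omega_i')\in G\times\Z_Q$, one for each party. In a trial, party $i$ encodes its input as the vector $v_i\in\{0,\dots,q-1\}^m$ with
\[
\pi(v_i)=x_i+\omega_i,\qquad\kappa(v_i)=\omega_i' .
\]
Whatever the inputs are, the $v_i$ are independent and uniform. Let $\one$ be the all-ones vector. For each party $i$ and block $B$, put
\[
\bar v_i=v_i-\tfrac{q-1}2\one,\qquad s_B=\sum_{i\in B}v_i,\qquad\bar s_B=\sum_{i\in B}\bar v_i .
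\]
The \emph{energy} of the trial is $\Phi=\sum_B\|\bar s_B\|^2$. Its distribution does not depend on the inputs.

\begin{claim}
\label{c:window}
There are a number $\tau$ and a positive integer $J\le3\cdot2^{Nm/2}$ such that, with probability at least $2/3$, the largest energy in $J$ independent trials lies in $[\tau,\tau+\Delta)$.
\end{claim}

\begin{proof}[Proof of the claim]
A coordinate $\xi$ of $\bar s_B$ is a sum of at most $b$ independent centered variables, each ranging over an interval shorter than $q$. By Hoeffding's lemma, $\E\exp(\zeta\xi)\le\exp(\zeta^2bq^2/8)$ for every real $\zeta$. If $\gamma$ is an independent standard Gaussian, then
\[
\E\exp\Big(\frac{\xi^2}{bq^2}\Big)=\E\exp\Big(\gamma\xi\sqrt{\frac2{bq^2}}\Big)\le\E\exp(\gamma^2/4)=\sqrt2 .
\]
The $Nm$ coordinates are independent. Hence $p_i=\Pr[\Phi\ge i\Delta]$ satisfies
\begin{equation}
\label{e:tail}
p_i\le2^{Nm/2}\exp(-6i)\le2^{Nm/2}400^{-i}.
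\end{equation}
Let $i\ge0$ be the first index with $p_{i+1}\le p_i/20$. It exists because $\Phi$ is bounded. Since $p_0=1$, we have $p_i\ge20^{-i}$. Comparing this with~\eqref{e:tail} gives $20^i\le2^{Nm/2}$, and so $1/p_i\le2^{Nm/2}$.

Take $\tau=i\Delta$ and $J=\lceil2/p_i\rceil\le3/p_i$. The probability that no trial reaches $\tau$ is at most $\exp(-2)$. The probability that some trial reaches $\tau+\Delta$ is at most $Jp_{i+1}\le3/20$. The sum of the two is below $1/3$.
\end{proof}

We can now describe the protocol. The public coins specify $J$ independent trials. Merlin sends the index of one trial, a vector $z_B\in\{0,\dots,|B|(q-1)\}^m$ for each block, and a number $c_i$ for each party. Put $\bar z_B=z_B-|B|\frac{q-1}2\one$. The message is accepted if the following hold in the chosen trial.
\begin{itemize}
\item[(i)] $\kappa(z_B)=\sum_{i\in B}\omega_i'$ for every block $B$.
\item[(ii)] $\sum_B\|\bar z_B\|^2=\sum_ic_i\ge\tau$.
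\item[(iii)] $c_i=\langle\bar z_B,\bar v_i\rangle$ for every block $B$ and every $i\in B$.
\end{itemize}
The output is $\sum_B\pi(z_B)-\sum_i\omega_i$. Conditions (i) and (ii) do not involve the inputs, and each equation in (iii) involves only one input. So each message is accepted on a rectangle.

Fix the inputs and suppose that the event of Claim~\ref{c:window} occurs. We check that the cell is good. Merlin has an accepted message: he chooses a trial with $\Phi\ge\tau$, and sends $z_B=s_B$ and the true values of the $c_i$. Conversely, for any accepted message, (ii) and (iii) give
\[
\sum_B\|s_B-z_B\|^2=\Phi-2\sum_ic_i+\sum_B\|\bar z_B\|^2=\Phi-\sum_ic_i<\Delta .
\]
By (i), $\kappa(s_B-z_B)=0$ for every block. Claim~\ref{c:code} then gives $\pi(z_B)=\pi(s_B)$, so the output is $\sum_ix_i$.

It remains to count the messages. There are at most $3\cdot2^{Nm/2}$ choices of the trial and at most $(bq)^{Nm}$ choices of the $z_B$. By (iii), we may require $4c_i$ to be an integer of absolute value less than $mbq^2$, which leaves at most $2mbq^2\le d^2$ choices for each $c_i$. The stated cost follows.
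\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:intro2}, parts 2--4]
For part~2, write $G$ as a product of cyclic $2$-groups. If $n<192$, Merlin sends all the inputs, at cost $O(\ell)$. Otherwise apply Theorem~\ref{t:protocol} with $q=2$, $d=n$ and $b=\min(\ell,\lfloor n/192\rfloor)$. If $b=\ell$, the cost is $O(n\log\ell+\ell\log n)=O(n\log\ell)$. If $b<\ell$, then $\ell>n/192$ and $N=O(\ell/n)$, so the cost is $O(\ell\log n)$. Both bounds are $O((n+\ell)\log\min(n,\ell))$.

For part~3, let $\ell\le n^{1-\epsilon}$ and take
\[
a=\lfloor(\epsilon/3)\log n\rfloor,\qquad q=2^a,\qquad d=\lceil n/a\rceil,\qquad b=\ell .
\]
For large $n$ we have $48bq^2\le d$. The sum modulo $q^d$ determines the sum modulo $2^n$. Since $m=(1+o(1))n/a$, the cost is at most
\[
m(a+\log\ell+1)+2\ell\log n+2=(1+o(1))\Big(1+\frac{3\log\ell}{\epsilon\log n}\Big)n .
\]
This is $O_\epsilon(n)$. For $\ell=n^{o(1)}$ we take $\epsilon=1/2$ and get $(1+o(1))n$. The matching lower bounds are in part~1.

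For part~4, the lower bound is again in part~1. For the upper bound, fix $0<\eta<1$ and let $n'=\lfloor(1-\eta)\theta n\rfloor$. Merlin lists the $n-n'$ low bits of every input, and each party checks its own. The numbers formed by the $n'$ high bits are added modulo $2^{n'}$ with the protocol of part~3, whose cost is at most $\theta n$ for large $n$. These data determine the sum. On each input only one list of low bits is accepted, so the thickness is at most $2^{\theta n}$. The cost is at most
\[
\ell(n-n')+\theta n\le(\ell-(\ell-1)\theta)n+\ell(\eta n+1).
\]
Since $\ell-(\ell-1)\theta\ge(1-\theta)\ell$ and $\eta$ is arbitrary, the statement follows.
\end{proof}

\begin{example}
Suppose that each party holds a subset of $\{1,\dots,n\}$, and that all of them want to know how many sets contain each element. Let $2\le\ell\le n^{1-\epsilon}$ for a fixed $\epsilon>0$. The answer determines the XOR of the characteristic vectors, so protocols of thickness at most $2^{n/2}$ cost $\Omega(\ell n)$.

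With unrestricted thickness the optimal cost is $\Theta_\epsilon(n\log\ell)$. For the upper bound, let $w=\lceil3/\epsilon\rceil$ and $q=\lceil(\ell+1)^{1/w}\rceil$, and add the characteristic vectors in $(\Z_{q^w})^n$. No coordinate overflows, since $q^w>\ell$. For large $n$, Theorem~\ref{t:protocol} applies with $d=wn$ and $b=\ell$, and gives cost $O_\epsilon(n\log\ell)$. For the lower bound, fix the first party's set. There remain $\ell^n$ possible answers. Choosing one input for each and counting the outputs of the first party, as in Section~\ref{s:multi}, gives $n\log\ell-1$.
\end{example}

\end{document}
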